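# The Exact Price of Non-Identical Sampling in Least Squares Regression with Unbounded Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning rates for i.i.d. samples are commonly expected to survive for independent, non-identical samples when the error is measured under the average distribution. We determine exactly how far this is true for least squares regression with unbounded outputs. Suppose that some algorithm learns a hypothesis space from i.i.d. samples with excess risk $O(m^{-a})$, where $0<a<1$. Then the space can be learned from non-identical samples with exponent $a$ if $a\ge 1/2$, with exponent $a/(2-2a)$ if $2/5\le a\le 1/2$, and with exponent $2a/(2+a)$ if $a\le 2/5$. These exponents are optimal. For multi-index models every algorithm suffers the full loss, even if all conditional distributions coincide. In contrast, if the marginal distributions coincide or are comparable, arbitrary variation of the conditional distributions costs at most a logarithmic factor.

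**Keywords**

Learning Theory, ERM, Non-Identical Sampling, Unbounded Sampling, Minimax Regret

## 1. Introduction

Regression asks for a function that predicts an output from an input when only samples are available. Let the input space $X$ be a compact metric space and $Z=X\times\mathbb R$. A distribution $\rho$ on $Z$ has a marginal distribution $\rho_X$, conditional distributions $\rho(y|x)$, a regression function $f_\rho(x)=\int y\,d\rho(y|x)$ and a generalization error $\mathcal E(f)=\int (f(x)-y)^2d\rho$.

A hypothesis space $\mathcal H$ is a nonempty compact subset of $C(X)$ whose elements are bounded by $1$ in absolute value. Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, the empirical risk minimization (ERM) algorithm returns a minimizer $f_{\mathbf z}$ over $\mathcal H$ of
$$\mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

In non-identical sampling the points $z_i=(x_i,y_i)$ are independent, and $z_i$ has its own distribution $\rho^{(i)}$. Varying marginal distributions were studied in [2]-[4]. Nie and Wang [1] also let the conditional distributions vary and allowed unbounded outputs. Their analysis passes through the averages
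$$\bar\rho=\frac1m\sum_{i=1}^m\rho^{(i)},\qquad \mathcal E_m(f)=\int_Z(f(x)-y)^2d\bar\rho .$$
A drift error compares $\bar\rho$ with the limit of the $\rho^{(i)}$, and a sample error measures how well one learns under $\bar\rho$.

This literature aims to recover the i.i.d. rate, and it bounds the sample error by adapting an i.i.d. proof, one algorithm at a time. We ask whether that aim can always be reached. Are $m$ non-identical samples as good for learning under $\bar\rho$ as $m$ i.i.d. samples from $\bar\rho$?

We keep the moment condition of [1], with its two constants merged. For $M\ge2$, let $\mathcal P_M$ be the convex set of distributions for which, almost surely,
$$\int |y|^\ell\,d\rho(y|x)\le \ell!\,M^\ell,\qquad \ell=1,2,\dots \tag{1}$$
Summing the exponential series gives $\mathbb E(\exp(|y|/(2M))\mid x)\le2$, and hence
$$\operatorname{Prob}(|y|>t\mid x)\le 2\exp(-t/(2M)).\tag{2}$$

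**Example 1.** Condition (1) holds if $|y|\le2$. It also holds if $|f_\rho|\le1$ and the noise is standard normal.

**Definition 1.** *The regret of $f$ is $R(f)=\mathcal E_m(f)-\min_{h\in\mathcal H}\mathcal E_m(h)$. The minimax regret for independent sampling is*
$$V_m^{\rm ind}(\mathcal H,M)=\inf_{\hat f}\ \sup_{\rho^{(1)},\dots,\rho^{(m)}\in\mathcal P_M}\mathbb E\,R(\hat f).$$
*The infimum is over all algorithms, which may be randomized and may return functions outside $\mathcal H$. The quantity $V_m^{\rm iid}(\mathcal H,M)$ is defined in the same way with $\rho^{(1)}=\dots=\rho^{(m)}$.*

We omit the arguments when they are clear. We have $0\le V_m^{\rm iid}\le V_m^{\rm ind}$, and both increase with $\mathcal H$. Neither contains a drift error.

**Definition 2.** *The star algorithm* [6] *returns a minimizer $f^\star_{\mathbf z}$ of $\mathcal E_{\mathbf z}$ over $\{tf_{\mathbf z}+(1-t)h: h\in\mathcal H,\ 0\le t\le1\}$. For convex $\mathcal H$ it is the ERM algorithm.*

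The answer to our question is given by the function
$$\psi(a)=\begin{cases}a,&1/2\le a<1,\\[2pt] a/(2-2a),&2/5\le a\le1/2,\\[2pt] 2a/(2+a),&0<a\le2/5.\end{cases}$$

**Theorem 1.** *Let $\mathcal H$ be any hypothesis space with $V_n^{\rm iid}\le An^{-a}$ for all $n\ge1$, where $0<a<1$. If $a\ne1/2$, then*
$$V_m^{\rm ind}\le Cm^{-\psi(a)}\qquad\text{for all } m\ge1.$$
*If $a=1/2$, the same holds with an extra factor $\log(2m)$. The constant depends only on $A,a,M$, and the star algorithm attains the bound.*

To show that $\psi$ is optimal, let $0<s\le1$, let $d>2s$ be an integer, and let $X=[0,1]^{2d}$. Write $\|g\|_{C^s}=\|g\|_\infty+\sup_{v\ne v'}|g(v)-g(v')|/|v-v'|^s$. Consider the multi-index model
$$\mathcal I=\{x\mapsto g(Wx):\ W\in[0,1]^{d\times2d},\ \|g\|_{C^s(\mathbb R^d)}\le1\}$$
and its closed convex hull $\mathcal B$. The set $\mathcal B$ is compact, convex and symmetric. It is therefore the unit ball of a Banach space of Hölder functions, which is the kind of hypothesis space used in [1].

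**Theorem 2.** *Let $\mathcal I\subset\mathcal H\subset\mathcal B$ and $a=\min\{2s/(2s+d),\,2s/(2d-s)\}$. Then $\psi(a)=s/d$ and, as $m\to\infty$,*
$$V_m^{\rm iid}\asymp m^{-a},\qquad V_m^{\rm ind}\asymp m^{-\psi(a)} .$$
*The lower bound on $V^{\rm ind}_m$ holds even if all $\rho^{(i)}$ share one noise-free conditional distribution. Every $a\in(0,1/2)$ occurs, already with $d=1$.*

For Lipschitz functions of three indices, for example, the two rates are $m^{-2/5}$ and $m^{-1/3}$. Our last theorem shows that the marginal distributions cause this loss.

**Theorem 3.** *There is a constant $C=C(M)$ with the following property. Let $\mathcal H$ be any hypothesis space, $K\ge1$, $m\ge2$ and $1\le n\le m/(CK\log^2m)$. Then some algorithm satisfies*
$$\mathbb E\,R(\hat f)\le V_n^{\rm iid}(\mathcal H,6M)+C\sqrt{\frac{K\log m}{m}}$$
*whenever $\rho^{(1)},\dots,\rho^{(m)}\in\mathcal P_M$ and $\rho_X^{(i)}\le K\rho_X^{(j)}$ for all $i,j$. No relation between the conditional distributions is required.*

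**Remark 1.** Suppose that $\varepsilon^{-k}$ i.i.d. samples give regret $\varepsilon$. By Theorems 1 and 2, the worst-case number of non-identical samples needed is of order $\varepsilon^{-k}$ for $1<k<2$, of order $\varepsilon^{-(2k-2)}$ for $2<k\le5/2$, and of order $\varepsilon^{-(k+1/2)}$ for $k\ge5/2$. If $K$ is fixed and $V_m^{\rm iid}(\mathcal H,6M)=O(m^{-a})$, then Theorems 1 and 3 give regret $O(m^{-a}\log m)$ for every $a\in(0,1)$.

The results of [1]-[4] are upper bounds for particular algorithms under capacity or regularity conditions. Theorems 1 and 3 need no such conditions, and they compare with the best possible i.i.d. algorithm.

For i.i.d. samples and entropy $\eta^{-r}$ with $r\neq 2$, the bound $m^{-\min\{2/(2+r),1/r\}}$ is known [5] [7], and [5] gives a class with the lower bound $m^{-1/(r-1)}$ for $r\ge2$. The slow rate of ERM on large classes is usually regarded as a defect of the algorithm [8]. On $\mathcal B$, Theorems 1 and 2 show that ERM is minimax optimal once the samples are non-identical.

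The closest separation that we know is due to Garg, Pabbaraju, Shiragur and Valiant [9]. They show that one draw per distribution makes *testing* a discrete average distribution harder, while *learning* it is no harder. Section 4 builds on their observation that single draws suppress informative collisions. The impossibility result of Hanneke and Kpotufe [10] concerns adaptation to one target among many tasks, rather than the average distribution. To our knowledge, the literature contains no polynomial separation of the two sampling models for least squares regression. Other borrowed ideas are credited where they are used.

Below, the $\sigma_i$ are independent uniform signs. Constants $C,c>0$ may change from line to line. They depend only on $A,a,M$ in Section 3, on $d,s,M$ in Sections 4 and 5, and on $M$ in Section 6.

## 2. Error Decomposition

We follow the offset method of Liang, Rakhlin and Sridharan [7]. To handle unbounded outputs without losing a logarithm, we cut the residual into layers of height one.

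Let $f_{\mathcal H}$ minimize $\mathcal E_m$ over $\mathcal H$, and put
$$U=\{tg+(1-t)h-f_{\mathcal H}: g,h\in\mathcal H,\ 0\le t\le1\},\qquad \kappa=\frac1{180(M+2)},$$
$$\Phi(D)=\sup_{x_1,\dots,x_D\in X}\mathbb E\sup_{u\in U}\sum_{i=1}^D\big(\sigma_iu(x_i)-\kappa u(x_i)^2\big),\qquad\Phi(0)=0 .$$
We use the contraction inequality in the following form [11]. If the $\varphi_i$ are $L$-Lipschitz and $\Psi$ is any function on a set of vectors $u$, then
$$\mathbb E\sup_u\Big\{\sum_i\sigma_i\varphi_i(u_i)+\Psi(u)\Big\}\le\mathbb E\sup_u\Big\{L\sum_i\sigma_iu_i+\Psi(u)\Big\}.\tag3$$

**Proposition 1.** *Let $D_t=\#\{i:|y_i-f_{\mathcal H}(x_i)|>t\}$. Then*
$$m\,\mathbb E R(f_{\mathbf z}^\star)\le10\,\Phi(m)+10\sum_{t=0}^\infty\mathbb E\,\Phi(D_t).$$

*Proof.* We first recall the geometric inequality of [7]. Let $\|\cdot\|_{\mathbf z}$ be the empirical $L^2$ norm and $\Delta=\mathcal E_{\mathbf z}(f_{\mathcal H})-\mathcal E_{\mathbf z}(f^\star_{\mathbf z})$. Since $f_{\mathbf z}^\star$ is optimal on the segment joining it to $f_{\mathbf z}$,
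$$\|f^\star_{\mathbf z}-f_{\mathbf z}\|_{\mathbf z}^2\le\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(f^\star_{\mathbf z})\le\Delta .$$
Comparing $f^\star_{\mathbf z}$ with $(f_{\mathbf z}+f_{\mathcal H})/2$ gives $\|f_{\mathbf z}-f_{\mathcal H}\|_{\mathbf z}^2\le4\Delta$. So $u=f^\star_{\mathbf z}-f_{\mathcal H}\in U$ satisfies $\|u\|_{\mathbf z}^2\le9\Delta$.

Put $\xi=y-f_{\mathcal H}(x)$, $Q=\sum_i\rho^{(i)}$ and $Q_{\mathbf z}=\sum_i\delta_{z_i}$, and write $Q\varphi$ for the integral of $\varphi$. Then $mR(f_{\mathbf z}^\star)=Q(u^2-2\xi u)$ and $m\Delta=Q_{\mathbf z}(2\xi u-u^2)$. Hence
$$mR(f_{\mathbf z}^\star)\le2(Q_{\mathbf z}-Q)(\xi u)+Qu^2-\tfrac{10}9Q_{\mathbf z}u^2 .$$
For $t=0,1,\dots$ let $\chi_t=\mathbf 1\{|\xi|>t\}$ and $\xi_t=\operatorname{sign}(\xi)\min\{1,(|\xi|-t)_+\}$. Then $\xi=\sum_t\xi_t$ and $\sum_t\chi_t\le|y|+2$. By (1), $10\kappa\sum_tQ(\chi_tu^2)\le Qu^2/18$. Therefore
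$$\begin{aligned}mR(f_{\mathbf z}^\star)\le{}&\sum_{t\ge0}\Big[(Q_{\mathbf z}-Q)(2\xi_tu+5\kappa\chi_tu^2)-5\kappa(Q_{\mathbf z}+Q)(\chi_tu^2)\Big]\\&+\Big[-\tfrac{13}{12}(Q_{\mathbf z}-Q)u^2-\tfrac1{36}(Q_{\mathbf z}+Q)u^2\Big].\end{aligned}$$
Each bracket is at most an expression
$$(Q_{\mathbf z}-Q)\big(\chi\,\varphi(z,u(x))\big)-5\kappa(Q_{\mathbf z}+Q)(\chi u^2),$$
where $\chi$ is $\chi_t$ or $1$, and $\varphi(z,\cdot)$ is $5$-Lipschitz on $[-2,2]$.

Take the supremum over $u\in U$ and then the expectation. By Jensen's inequality we may replace $Q$ by an independent sample $z_i'\sim\rho^{(i)}$. Exchanging $z_i$ with $z_i'$ preserves the joint law. Symmetrization therefore gives the upper bound
$$2\,\mathbb E\sup_{u\in U}\sum_{i:\chi(z_i)=1}\big(\sigma_i\varphi(z_i,u(x_i))-5\kappa u(x_i)^2\big).$$
By (3), this is at most $10\,\mathbb E\Phi(\sum_i\chi(z_i))$. ∎

## 3. Sample Error Estimate

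In this section $V_n^{\rm iid}\le An^{-a}$ for all $n$. We draw two geometric consequences from this assumption and use them to bound $\Phi$. The first is a standard use of Fano's inequality, as in [12].

**Lemma 1.** *Let $r=2/a-2$. For every probability measure $\mu$ on $X$ and every $0<\eta\le2$, the space $\mathcal H$ contains an $\eta$-net in $L^2(\mu)$ with at most $\exp(C\eta^{-r})$ elements.*

*Proof.* For $h\in\mathcal H$, let $\rho_h$ have marginal $\mu$ and outputs $\pm2$ with conditional mean $h$. Then
$$\mathrm{KL}(\rho_h,\rho_g)\le\chi^2(\rho_h,\rho_g)\le\|h-g\|_{L^2(\mu)}^2/3,$$
and the regret of $f$ under $\rho_h$ is $\|f-h\|^2_{L^2(\mu)}$.

Let $h_1,\dots,h_N\in\mathcal H$ be $\eta$-separated and within $2\eta$ of some $g\in\mathcal H$. With $n=\lceil(16A/\eta^2)^{1/a}\rceil$ samples, some algorithm has expected regret at most $\eta^2/8$. By Markov's inequality, it identifies the true $h_j$ with probability at least $1/2$. Fano's inequality gives
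$$\tfrac12\log N\le\tfrac43n\eta^2+\log2\le C\eta^{-r}.$$
Thus passing from a $2\eta$-net to an $\eta$-net multiplies the size by at most $\exp(C\eta^{-r})$. One point is a $2$-net, and the exponents form a geometric series. ∎

The second consequence uses regression functions outside $\mathcal H$ and refines the lower bounds in [5] [7]. We hide many light informative points among a few heavy uninformative ones. This device is familiar from distribution testing [13].

**Lemma 2.** *For every hypothesis space $\mathcal H$, every $g\in\mathcal H$, all $x_1,\dots,x_D\in X$ and all $n\ge1$,*
$$\Omega:=\mathbb E\sup_{h\in\mathcal H}\frac1D\sum_{c=1}^D\big(\sigma_c(h-g)(x_c)-(h-g)^2(x_c)\big)\le V_n^{\rm iid}+16\frac{n^2}{D^2}.$$

*Proof.* Draw the signs $\sigma_c$ and independent uniform indices $J_1,\dots,J_{2n}\in\{1,\dots,D\}$. Given these, let $\rho$ be the law of $(x_c,g(x_c)+e)$, where $(c,e)$ is produced in one of two equally likely ways:

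- *Signal:* $c$ is uniform and $e=\sigma_c$.
- *Decoy:* a label $k\in\{1,\dots,2n\}$ is uniform, $c=J_k$, and $e$ is a fresh uniform sign.

Here $|y|\le2$. For a function $f$, put $v_c=(f-g)(x_c)$. Then
$$\mathcal E(g)-\mathcal E(f)=\frac1D\sum_c\sigma_cv_c-\frac1{2D}\sum_cv_c^2-\frac1{4n}\sum_{k}v_{J_k}^2 .\tag4$$
Take for $f$ a maximizer in the definition of $\Omega$. It is independent of the $J_k$, so the expectation of (4) equals $\Omega$.

Now let $f$ be the output of an algorithm given $n$ i.i.d. draws $(c_i,e_i)$. Clipping does not increase the error, so we may assume $|v_c|\le1$. Let $A_i$ be the event that draw $i$ is a signal. Let $B_i$ be the event that it is a decoy whose label occurs in no other draw.

Given the types and indices of the draws, a sign $\sigma_c$ that appears in no signal draw is independent of the output. So the expectation of (4) is at most
$$\sum_{i=1}^n\mathbb E\Big[\frac1D\mathbf 1_{A_i}|v_{c_i}|-\frac1{4n}\mathbf 1_{B_i}v_{c_i}^2\Big].$$

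Condition on the types, labels, indices and signs of all draws except draw $i$, and fix $(c,e)$. The event $A_i\cap\{(c_i,e_i)=(c,e)\}$ has probability at most $1/(2D)$. At least half of the labels are unused, and their $J_k$ are still uniform. So the event $B_i\cap\{(c_i,e_i)=(c,e)\}$ has probability at least $1/(8D)$.

The algorithm does not see the types. Therefore $\mathbb E\mathbf 1_{A_i}|v_{c_i}|\le4\,\mathbb E\mathbf 1_{B_i}|v_{c_i}|$. Since $4t/D-t^2/(4n)\le16n/D^2$ for all $t$, the expectation of (4) is at most $16n^2/D^2$. The average regret of the algorithm is thus at least $\Omega-16n^2/D^2$. ∎

**Proposition 2.** *For $D\ge1$ we have $\Phi(D)\le CD^{1-\psi(a)}$, with an extra factor $\log(2D)$ if $a=1/2$.*

*Proof.* Fix $x_1,\dots,x_D$ and let $\|\cdot\|$ be their empirical $L^2$ norm. Put $\eta=D^{-a/2}$. Lemma 1 gives an $\eta$-net $G\subset\mathcal H$ with $\log|G|\le CD^{1-a}$. For $g\in G$ let
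$$S_g=\sup_{h\in\mathcal H,\ \|h-g\|\le\eta}\ \sum_i\sigma_i(h-g)(x_i).$$

Given $u=tg+(1-t)h-f_{\mathcal H}$, define $u_0$ by moving $g,h$ to nearest points of $G$ and moving $t$ to a nearest multiple of $1/D$. Then $\|u-u_0\|\le3\eta$, so $\|u\|^2\ge\frac12\|u_0\|^2-9\eta^2$. It follows that
$$\sum_i\big(\sigma_iu(x_i)-\kappa u(x_i)^2\big)\le\sum_i\big(\sigma_iu_0(x_i)-\tfrac\kappa2u_0(x_i)^2\big)+\max_{g\in G}S_g+2+9\kappa D\eta^2 .$$
Call the first sum on the right $Y(u_0)$. Since $\mathbb E\exp(\kappa Y(u_0))\le1$,
$$\mathbb E\max_{u_0}Y(u_0)\le\kappa^{-1}\log\big((D+1)|G|^2\big)\le CD^{1-a}.$$

A convex $L$-Lipschitz function $S$ of independent signs satisfies $\operatorname{Prob}(S>\mathbb ES+t)\le\exp(-t^2/(8L^2))$ [14]. This applies to $S_g$ with $L=\eta\sqrt D$. A union bound gives
$$\mathbb E\max_gS_g\le\max_g\mathbb ES_g+C\eta\sqrt{D\log(2|G|)} .$$
Hence $\Phi(D)$ is at most $CD^{1-a}$ plus the largest possible value of $\mathbb ES_g$.

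We bound $\mathbb ES_g$ in two ways. Dudley's entropy integral (see [7]) and Lemma 1 give, for $0\le\alpha\le\eta$,
$$\mathbb ES_g\le4D\alpha+C\sqrt D\int_\alpha^\eta t^{-r/2}dt .$$

- If $a>1/2$, then $r<2$, and $\alpha=0$ gives $CD^{1-a}$.
- If $a=1/2$, then $\alpha=D^{-1/2}$ gives $C\sqrt D\log(2D)$.
- If $a<1/2$, then $\alpha=D^{-1/r}$ gives $CD^{1-a/(2-2a)}$.

On the other hand, Lemma 2 with $n=\lceil D^{2/(2+a)}\rceil$ gives
$$\mathbb ES_g\le D\big(\eta^2+An^{-a}+16n^2/D^2\big)\le CD^{1-2a/(2+a)} .$$
Use the first bound for $a\ge2/5$ and the second for $a<2/5$. ∎

*Proof of Theorem 1.* By (2), $\mathbb ED_t\le Cm\exp(-t/(2M))$. Since $0<1-\psi(a)<1$, Jensen's inequality gives $\sum_t\mathbb ED_t^{1-\psi(a)}\le Cm^{1-\psi(a)}$. Now combine Propositions 1 and 2. When $a=1/2$, use $D_t\le m$ inside the logarithm. ∎

## 4. Lower Bound for Non-Identical Marginal Distributions

We now turn to the multi-index model. Each $\rho^{(i)}$ will be supported on a thin slab and have a constant output. All slabs have the same orientation. An i.i.d. sample from $\bar\rho$ would contain many pairs from the same $\rho^{(i)}$, and such pairs carry information about the orientation. One draw from each $\rho^{(i)}$ carries none.

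For $q\in\mathbb N$, cut the torus $(\mathbb R/\mathbb Z)^d$ into $D=q^d$ equal cubes. Let $c(v)$ be the cube that contains $v$ modulo $1$, and let $\Lambda$ be the set of $v\in\mathbb R^d$ with some coordinate in $q^{-1}\mathbb Z$. For $\sigma\in\{\pm1\}^D$ put
$$g_\sigma(v)=\tfrac13\,\sigma_{c(v)}\operatorname{dist}(v,\Lambda)^s .\tag5$$
A segment joining two different cubes meets $\Lambda$. So the Hölder seminorm of $g_\sigma$ is at most $2/3$, and $\|g_\sigma\|_{C^s}\le1$.

**Proposition 3.** *For large $m$, $V_m^{\rm ind}(\mathcal I,M)\ge cm^{-s/d}$. This remains true if we require that $y=F(x)\in\{\pm1\}$ under every $\rho^{(i)}$, with $F$ not depending on $i$.*

*Proof.* Take $q=\lceil m^{1/d}\rceil$, so that $D\ge m$. Let $\nu$ be the uniform distribution on $X$. For $w\in[0,1/2]^d$ put
$$W_wx=\big(x^{(l)}+w_lx^{(d+l)}\big)_{l=1}^d,\qquad c_w(x)=c(W_wx),$$
where the $x^{(l)}$ are the coordinates of $x$. Under $\nu$ the point $W_wx$ is uniform on the torus, even given the last $d$ coordinates of $x$.

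Choose $w$, cubes $c_1,\dots,c_m$ and signs $e_1,\dots,e_m$ independently and uniformly. Let $\nu_i=\nu(\,\cdot\mid c_w=c_i)$. Draw $x_{i1},\dots,x_{im}$ independently from $\nu_i$, and let $\rho^{(i)}$ be uniform on $\{(x_{ij},e_i)\}_{j=1}^m$. The $m^2$ inputs are almost surely distinct, so a common function $F$ exists.

By symmetry we may take the sample to be $(x_i,e_i)$ with $x_i=x_{i1}$. Given $w$, the $x_i$ are i.i.d. with law $\nu$ and independent of the signs. Hence **the sample is independent of $w$**.

Suppose $|f|\le1$ and $f$ depends only on $w$, the sample and independent randomness. Integrating out the $x_{ij}$ with $j\ge2$ shows that $\mathbb E[\mathcal E_m(0)-\mathcal E_m(f)]$ is within $4/m$ of $\mathbb EG(f)$, where
$$G(f)=\frac1m\sum_{i=1}^m\int(2e_if-f^2)\,d\nu_i .$$

First take $h=g_\sigma\circ W_w\in\mathcal I$, where $\sigma_c$ is the sign of $\sum_{i:c_i=c}e_i$ and ties are broken arbitrarily. By scaling, $\int h\,d\nu_i=\sigma_{c_i}b_0q^{-s}$ for a constant $b_0=b_0(d,s)>0$. Every cube contributes a nonnegative amount to the linear part of $G(h)$. The expected number of cubes chosen exactly once is $m(1-1/D)^{m-1}\ge m/3$. Thus
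$$\mathbb EG(h)\ge\tfrac23b_0q^{-s}-q^{-2s}.\tag6$$

Next let $\hat f$ be the output of any algorithm, clipped to $[-1,1]$. Define
$$k(x,x')=D\operatorname{Prob}_w\big(c_w(x)=c_w(x')\big).$$
Given the sample, the mean of the density of $\nu_i$ is $k(x_i,\cdot)$. We drop the term $-f^2$ and use the independence of the signs to get
$$\mathbb EG(\hat f)\le2\,\mathbb E\Big\|\frac1m\sum_ie_ik(x_i,\cdot)\Big\|_{L^2(\nu)}\le\frac2{\sqrt m}\|k\|_{L^2(\nu\otimes\nu)} .\tag7$$

With independent $x,x'\sim\nu$ and an independent copy $w'$ of $w$,
$$\|k\|^2_{L^2(\nu\otimes\nu)}=D^2\operatorname{Prob}\big(c_w(x)=c_w(x'),\ c_{w'}(x)=c_{w'}(x')\big).$$
Put $\tau_l=x^{(d+l)}-x'^{(d+l)}$. If both equalities hold, then $(w_l-w_l')\tau_l$ is within $2/q$ of an integer for each $l$. This number lies in $[-1/2,1/2]$, so the event
$$E=\{|(w_l-w'_l)\tau_l|\le2/q\ \text{ for all }l\}$$
occurs. The variables $w_l-w_l'$ and $\tau_l$ are independent and have bounded densities. Hence $\operatorname{Prob}(E)\le(C\log(2q)/q)^d$.

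The event $E$ does not involve the first $d$ coordinates of $x$ and $x'$. Given all other variables, $c_w(x)=c_w(x')$ has probability $1/D$. Therefore
$$\|k\|^2_{L^2(\nu\otimes\nu)}\le D\operatorname{Prob}(E)\le C\log^d(2q).$$
Together with (6) and (7), this yields
$$\mathbb E\big[\mathcal E_m(\hat f)-\mathcal E_m(h)\big]\ge\tfrac23b_0q^{-s}-q^{-2s}-\frac{C\log^{d/2}(2q)}{\sqrt m}-\frac8m .$$
The first term dominates because $s/d<1/2$. ∎

**Remark 2.** The polynomial convergence conditions of [1] do not by themselves remove the gap. Given $b>0$, put $\tau=m^{-b}$. For $i\le m$, replace $\rho^{(i)}$ by $\tau\rho^{(i)}+(1-\tau)\delta_{(0,0)}$. Let the limit distribution, and every $\rho^{(i)}$ with $i>m$, be the new average. Then conditions (2) and (3) of [1] hold with index $b$ and $C_b=2$, and the drift error is zero.

The new sample can be simulated from the old one, and $h(0)=0$. So every algorithm still has worst-case expected regret at least $cm^{-b-s/d}$. For small $b$ this exceeds the i.i.d. rate in Theorem 2.

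## 5. Learning Rate for Identical Sampling

It remains to show that i.i.d. samples allow a faster rate. The algorithm first fits the coarse scales by ERM. If some hypothesis gains much from the fine scales, then a damped histogram of the residuals gains as much, and validation finds it.

**Proposition 4.** *With $a$ as in Theorem 2, $V_m^{\rm iid}(\mathcal B,M)\le Cm^{-a}$.*

*Proof.* The zero function has bounded regret, so we may assume that $m$ is large. Split the sample into three parts of size $n=\lfloor m/3\rfloor$. Put
$$p=d/s>2,\quad\varepsilon=n^{-a},\quad D_j=2^{jd},\quad\beta_j=2^{-js},\quad\lambda_j=D_j/n .$$
Let $j_0,j_1$ be the least integers with $D_{j_0}\ge n^{p/(p+2)}$ and $D_{j_1}\ge n^{2p/(2p-1)}$. Since $a=\min\{2/(p+2),2/(2p-1)\}<1/2$,
$$\beta_{j_0}^2+\lambda_{j_0}+\beta_{j_1}+\sqrt{\frac{\log n}n}\le C\varepsilon,\qquad\beta_{j_1}\lambda_{j_1}^{1/2}\le Cn^{-3/(4p-2)}\le C\varepsilon^{3/4}.\tag8$$

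Let $\mathcal W$ be a grid of mesh about $n^{-1/s}$ in $[0,1]^{d\times2d}$, so that $\log|\mathcal W|\le C\log n$. Let $\Pi_{W,j}$ be the partition of $X$ into the preimages under $W$ of the $D_j$ dyadic subcubes of $[0,2d]^d$. Let $\mathcal S_j$ be the convex hull of the $\pm1$-valued functions that are constant on the cells of $\Pi_{W,j}$ for some $W\in\mathcal W$. There are at most $|\mathcal W|2^{D_j}$ such functions.

In $g(Wx)$, round $W$ to the grid and telescope the piecewise constant approximations of $g$. Taking convex combinations shows that each $h\in\mathcal B$ is uniformly within $C\varepsilon$ of a sum
$$\sum_{j=0}^{j_1}h_j,\qquad h_j\in C_0\beta_j\mathcal S_j,\tag9$$
where $C_0=C_0(d,s)$.

*Step 1: coarse scales.* The set $\mathcal G=\sum_{j\le j_0}C_0\beta_j\mathcal S_j$ is compact, convex, symmetric and uniformly bounded. Let $f_0$ be the ERM over $\mathcal G$ on the first part of the sample, and put $\phi=f_\rho-f_0$.

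For $g\in\mathcal G$, the empirical mean of $(y-f_0)(g-f_0)$ is nonpositive by first-order optimality. Hence $\int\phi\,(g-f_0)\,d\rho_X\le\Delta$, where $\Delta$ is the largest deviation between the true and empirical means of $(y-f)(g-f)$ over $f,g\in\mathcal G$.

Write $fg=(\frac{f+g}2)^2-(\frac{f-g}2)^2$. Symmetrization and (3) reduce $\mathbb E\Delta$ to the Rademacher averages of $\mathcal G$ and $y\mathcal G$. For a finite set $T$ of vectors we have [14]
$$\mathbb E\max_{v\in T}\sum_i\sigma_iv_i\le\max_{v\in T}\|v\|_2\sqrt{2\log|T|}.\tag{10}$$
Apply this to the generators of each $\mathcal S_j$. By (1), (8) and $p>2$,
$$\mathbb E\Delta\le C\sum_{j\le j_0}\beta_j\sqrt{\frac{D_j+\log n}n}\le C\varepsilon .$$

Put $\gamma_j=\max_{W\in\mathcal W}\sum_{B\in\Pi_{W,j}}|\int_B\phi\,d\rho_X|$. Since $\mathcal E(f_0)-\mathcal E(h)\le2\int\phi\,(h-f_0)\,d\rho_X$, the decomposition (9) gives
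$$\mathcal E(f_0)-\min_{\mathcal B}\mathcal E\le2\Delta+C\varepsilon+C\sum_{j_0<j\le j_1}\beta_j\gamma_j .\tag{11}$$

*Step 2: fine scales.* Condition on the first part of the sample. For $j_0<j\le j_1$ and a cell $B\in\Pi_{W,j}$, let $N_B$ count the points of the second part that lie in $B$. On $B$, let $v_{W,j}$ be the mean of $y_i-f_0(x_i)$ over these points, or $0$ if $N_B=0$.

Write $\mu_B=\rho_X(B)$, ignore cells with $\mu_B=0$, and let $\phi_B$ be the mean of $\phi$ on $B$. Then
$$\theta_B:=\operatorname{Prob}(N_B\ge1)\ge\frac{n\mu_B}{1+n\mu_B},\qquad\mathbb E\frac{\mathbf 1\{N_B\ge1\}}{N_B}\le\min\Big\{1,\frac2{n\mu_B}\Big\}.$$
The value of $v_{W,j}$ on $B$ has mean $\theta_B\phi_B$ and second moment at most $\theta_B\phi_B^2+C\min\{1,1/(n\mu_B)\}$. So for $0\le t\le1$,
$$\begin{aligned}\mathbb E\big[\mathcal E(f_0)-\mathcal E(f_0+tv_{W,j})\big]&\ge t\sum_B\frac{(\mu_B\phi_B)^2}{\mu_B+1/n}-Ct^2\min\{1,\lambda_j\}\\&\ge\frac{t\,(\sum_B|\mu_B\phi_B|)^2}{1+\lambda_j}-Ct^2\min\{1,\lambda_j\},\end{aligned}\tag{12}$$
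where the last step is the Cauchy-Schwarz inequality.

Choose $t_j=\min\{1,(\varepsilon/\min\{1,\lambda_j\})^{1/2}\}$. Our candidates are $f_0$ and all the functions $f_0+t_jv_{W,j}$. Let $\Gamma\ge0$ be the largest conditional expectation of $\mathcal E(f_0)-\mathcal E(f)$ among the candidates $f$. By (12), $t_j\gamma_j^2\le(1+\lambda_j)(\Gamma+C\varepsilon)$. Hence
$$\sum_{j_0<j\le j_1}\beta_j\gamma_j\le C\sqrt{\Gamma+\varepsilon}\,\Big(\beta_{j_0}+\varepsilon^{-1/4}\sum_{j_0<j\le j_1}\beta_j\max\{\lambda_j^{1/4},\lambda_j^{1/2}\}\Big).$$
The last sum is at most $C\varepsilon^{3/4}$, by (8) and the following three observations.

- The terms with $\lambda_j>1$ increase geometrically, so their sum is at most $C\beta_{j_1}\lambda_{j_1}^{1/2}$.
- If $p<4$, the other terms decrease geometrically, so their sum is at most $C\beta_{j_0}\lambda_{j_0}^{1/4}$.
- If $p\ge4$, each of the other terms is at most $n^{-1/p}$, and $n^{-1/p}\log n\le Cn^{-3/(4p-2)}$.

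The last term of (11) is therefore at most $C\sqrt{\varepsilon(\Gamma+\varepsilon)}$, and we obtain
$$\mathcal E(f_0)-\Gamma-\min_{\mathcal B}\mathcal E\le2\Delta+C\varepsilon .\tag{13}$$

*Step 3: validation.* Clip the candidates to $[-M,M]$, which does not increase their errors. Let $\hat f$ be the one with least empirical error on the third part of the sample. There are at most $n^C$ candidates. Symmetrization and (10), applied to $f^2-2yf$, give
$$\mathbb E\,\mathcal E(\hat f)\le\mathbb E[\mathcal E(f_0)-\Gamma]+C\sqrt{\log n/n}.$$
The claim follows from (13) and (8). ∎

*Proof of Theorem 2.* If $d\le3s$, then $a=2s/(2s+d)\in[2/5,1/2)$. Otherwise $a=2s/(2d-s)<2/5$. In both cases substitution gives $\psi(a)=s/d$. For $d=1$, the exponent $a$ runs through $(0,1/2)$ as $s$ does.

Proposition 4 and Theorem 1 give the two upper bounds. Proposition 3 gives the lower bound on $V_m^{\rm ind}$.

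For $V_m^{\rm iid}$, restrict to inputs whose last $d$ coordinates vanish. The minimax squared $L^2$ risk over the unit ball of $C^s([0,1]^d)$, with uniform inputs and Gaussian noise, is at least $cm^{-2s/(2s+d)}$ [15]. So $V_m^{\rm iid}\ge cm^{-2s/(2s+d)}$.

Finally, apply Lemma 2 with $g=0$, the centres of the $q^d$ cubes and the functions (5). It gives $V_m^{\rm iid}\ge cq^{-s}-16m^2q^{-2d}$. Taking $q=\lceil Cm^{2/(2d-s)}\rceil$ with $C$ large yields $V_m^{\rm iid}\ge cm^{-2s/(2d-s)}$. ∎

## 6. Non-Identical Conditional Distributions

Han and Niles-Weed [16] showed that shuffled samples from sufficiently similar distributions are close to i.i.d. in $\chi^2$ divergence. Regret can be negative, and a small expected regret may rely on rare events. So we need a pointwise lower bound on the likelihood ratio. We obtain it by combining matrix scaling with the van der Waerden inequality, as Linial, Samorodnitsky and Wigderson [17] did to approximate permanents.

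**Lemma 3.** *Let $\mu_1,\dots,\mu_N$ be probability measures with average $\bar\mu$, and suppose that $\mu_i\le L\mu_j$ for all $i,j$. Let $16nL\le N$. Draw one point independently from each $\mu_i$, shuffle the points uniformly, and let $P$ be the law of the first $n$. Then $dP/d\bar\mu^{\otimes n}\ge1/2$ outside a set of $\bar\mu^{\otimes n}$-measure at most $\exp(-N/(32nL))$.*

*Proof.* Let $a_i=d\mu_i/d\bar\mu$, so that $1/L\le a_i\le L$ and $\sum_ia_i=N$. Given $z_1,\dots,z_n$, form the $N\times N$ matrix $A$ with $A_{ki}=a_i(z_k)/N$ for $k\le n$ and $A_{ki}=1/N$ for $k>n$. Then
$$\frac{dP}{d\bar\mu^{\otimes n}}(z_1,\dots,z_n)=\frac{N^N}{N!}\operatorname{per}A .$$

A positive matrix can be written as $A_{ki}=u_kA^*_{ki}v_i$ with $u_k,v_i>0$ and $A^*$ doubly stochastic [18]. A doubly stochastic matrix has permanent at least $N!/N^N$ [19] [20]. So the likelihood ratio is at least $\prod_ku_k\prod_iv_i$. For any doubly stochastic $B$ we have $\sum B_{ki}\log(B_{ki}/A^*_{ki})\ge0$, and therefore
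$$\prod_ku_k\prod_iv_i\ge\exp\Big(-\sum_{k,i}B_{ki}\log\frac{B_{ki}}{A_{ki}}\Big).$$

Put $s_i=\sum_{k\le n}A_{ki}$ and $S=(\sum_i(s_i-n/N)^2)^{1/2}$. Suppose that $S\le1/2$, so that all $s_i<1$. Let $B$ agree with $A$ in the first $n$ rows, and put $B_{ki}=(1-s_i)/(N-n)$ for $k>n$. This matrix is doubly stochastic. Bounding relative entropy by $\chi^2$ divergence in each row gives
$$\sum_{k,i}B_{ki}\log\frac{B_{ki}}{A_{ki}}\le\frac N{N-n}S^2\le\frac4{15}<\log2 .$$
Hence the likelihood ratio is at least $1/2$ when $S\le1/2$.

Under $\bar\mu^{\otimes n}$, the variable $S$ is the norm of a sum of $n$ independent centred vectors, each of norm at most $\sqrt{L/N}$. So $\mathbb ES\le\sqrt{nL/N}\le1/4$. The bounded differences inequality gives $\operatorname{Prob}(S>1/2)\le\exp(-N/(32nL))$. ∎

*Proof of Theorem 3.*

*Step 1: making the distributions comparable.* Round $y$ at random to a neighbouring integer $[y]$ with conditional mean $y$. Let $\zeta$ be an independent integer with $\operatorname{Prob}(\zeta=j)=\pi_j\propto\exp(-|j|/(2M))$. Replace each output by $y'$, which is $2[y]$ or $2\zeta$ with equal probability.

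This preserves marginal distributions and conditional means, and hence the regret of every function. By (2), every $\rho^{(i)}$ satisfies
$$\pi_j/2\le\operatorname{Prob}(y'=2j\mid x)\le C\pi_j .$$
Since $\operatorname{Prob}(|\zeta|>t)\le2\exp(-t/(2M))$, we also have
$$\mathbb E(|y'|^\ell\mid x)\le\tfrac12\ell!(2M+2)^\ell+\ell!(4M)^\ell\le\ell!(6M)^\ell .$$
So from now on $\rho^{(i)}\in\mathcal P_{6M}$ and $\rho^{(i)}\le L\rho^{(j)}$ for all $i,j$, with $L=CK$.

*Step 2: the algorithm.* Fix an algorithm for $n$ i.i.d. samples whose expected regret on $\mathcal P_{6M}$ is at most $V=V_n^{\rm iid}(\mathcal H,6M)+1/m$. Clip its output to $[-6M,6M]$.

Let $k=\lceil\log_2m\rceil$ and $N=\lfloor m/(2k)\rfloor$. Split the indices at random into blocks $I_1,\dots,I_k$ of size $N$ and a remaining block $I_0$. For $1\le j\le k$, shuffle the sample in $I_j$ and run the algorithm on its first $n$ points to obtain $f_j$. Let $\hat f$ be the $f_j$ with least empirical error on $I_0$.

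If the constant in the theorem is large enough, then $N\ge32nL\log m$. So Lemma 3 applies to each of $I_1,\dots,I_k$, with an exceptional set of measure at most $1/m$.

*Step 3: the block averages.* Let $\bar\rho_j$ be the average distribution on $I_j$. For $|f|\le6M$ we have $|R(f)|\le C$ and $|f^2-2yf|\le F(y):=36M^2+12M|y|$. Put $\Delta_j=\int F\,d|\bar\rho_j-\bar\rho|$. The regrets of such an $f$ under $\bar\rho_j$ and under $\bar\rho$ differ by at most $2\Delta_j$.

At each point, $d\bar\rho_j/d\bar\rho$ is the mean of at least $N$ numbers drawn without replacement from a list in $[0,L]$ with mean $1$. Its variance is at most $L/N$. Hence $\mathbb E\Delta_j\le C\sqrt{L/N}$ for $0\le j\le k$.

*Step 4: repetition removes the factor $1/2$.* Condition on the blocks, so that $f_1,\dots,f_k$ are independent. On an i.i.d. sample from $\bar\rho_j$, the algorithm would have $\mathbb ER\le V+2\Delta_j$. The function $(t-R)_+$ is nonnegative and at least $t-R$. So for $|t|\le C$, Lemma 3 gives
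$$\mathbb E\,(t-R(f_j))_+\ge\tfrac12(t-V-2\Delta_j)-C/m .$$
Let $T_0$ be a constant upper bound for $R$, and put
$$T_j=\min\{T_{j-1},R(f_j)\}=T_{j-1}-(T_{j-1}-R(f_j))_+ .$$
Take $t=T_{j-1}$ and then average over everything, including the blocks. This gives
$$\mathbb ET_j-V\le\tfrac12(\mathbb ET_{j-1}-V)+C\sqrt{L/N}.$$
Since $2^{-k}\le1/m$, iteration yields $\mathbb E\min_jR(f_j)\le V+C\sqrt{L/N}$.

Finally, condition on the blocks and the $f_j$. The empirical mean of $f_j^2-2yf_j$ on $I_0$ is unbiased for its $\bar\rho_0$-mean and has variance at most $C/m$. The largest of these $k$ deviations therefore has expectation at most $C\sqrt{k/m}$. It follows that
$$\mathbb ER(\hat f)\le\mathbb E\min_jR(f_j)+2\,\mathbb E\Delta_0+C\sqrt{k/m}\le V+C\sqrt{K\log m/m}.\qquad∎$$

## 7. Summary and Future Work

We have found the worst-case price of non-identical sampling for least squares regression under the moment condition (1). An i.i.d. exponent $a$ becomes $\psi(a)$. Nothing is lost for rates faster than $m^{-1/2}$, while every slower polynomial rate can deteriorate. The loss needs marginal distributions that are far from comparable. Variation of the conditional distributions alone never changes the exponent.

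Several questions remain. We do not know whether the logarithms at $a=1/2$ and in Theorem 3 are necessary, or what the exact price is when $K$ grows like a small power of $m$. Our bounds are in expectation. The separation uses regression functions outside $\mathcal H$, and it would be useful to know how the price depends on the approximation error.
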